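# H DEPLOYMENTS SUFFICE FOR EVERY CLASS OF ENVIRONMENTS WHOSE TRUNCATIONS ARE LEARNABLE

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a sample efficient reinforcement learning problem is also deployment efficient. Existing algorithms with $O(H)$ deployments, where $H$ is the horizon, exploit tabular, linear or low-rank structure. We consider an arbitrary class of episodic environments, with no Markov property and no bound on its rank, eluder dimension or covering number. A *truncation* of the class stops each episode according to a known rule. We prove that if fully adaptive algorithms can learn the dynamics of every truncation from polynomially many episodes, then $H$ deployments of polynomial size suffice for every truncation, including the class itself. For a class of polynomial log-cardinality, it is enough that truncations can be solved for *known* rewards. For such a class the number of actions can be replaced by the dimension $d$ of the action features, and $K$ deployments cost a factor $d^{(H-1)/K}$ in sample size, which is optimal up to polynomial factors. The truncation hypothesis cannot be weakened to learnability of the class alone.

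## 1 Introduction

A policy that acts on patients, customers or robots must usually be approved before release. Once released, it can generate many episodes in parallel. For this reason Matsushima et al. (2020) and Huang et al. (2022) count *deployments*, the rounds of data collection between which a learner may adapt. Huang et al. showed that $\tilde\Omega(H)$ deployments are necessary when each has polynomial size.

Matching upper bounds have been obtained one model at a time. Qiao et al. (2022) treated tabular Markov decision processes (MDPs). Huang et al. (2022) and Qiao & Wang (2022) treated linear MDPs under reachability assumptions. Our starting point is the work of Anonymous (n.d.), which removed those assumptions by truncating the MDP at poorly covered features and asked how far the approach extends beyond linear models. Rather than add another model to the list, we consider the question behind it:

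> *Must deployment efficiency be established model by model, or does it follow from sample efficiency?*

It does not follow unconditionally. An environment can hide a long chain of clues, each telling the learner where to find the next. Such an example is fragile, because stopping a few episodes early destroys the clues and makes learning intractable. We show that this fragility is the only obstruction.

**Our Contribution.** Truncation, which was a proof device in earlier work, gives a general criterion for deployment efficiency.

**Theorem 1** (Informal version of Theorem 5). *For any class of environments with horizon $H$ and polynomially many actions, the following are equivalent.*

1. *Every truncation can be learned without rewards from polynomially many episodes, with unlimited adaptivity.*
2. *Every truncation can be learned without rewards in $H$ deployments of polynomial size.*

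*If the class has polynomial log-cardinality, both are equivalent to:*

3. *For every truncation and every known reward, a near-optimal policy can be found from polynomially many episodes, with unlimited adaptivity.*

Nothing is assumed about how the adaptive learners work. For finite classes we also determine the trade-off between deployments and samples up to polynomial factors. In addition, $\lceil\log_2C\rceil$ deployments suffice to handle all policies whose likelihood ratio to a given base policy is at most $C$, whatever the horizon.

These results are information-theoretic, and the polynomials are not optimized. Learning here means estimating trajectory laws in total variation. That is impossible for linear MDPs with unrestricted next-state measures, so the computationally efficient result of Anonymous (n.d.) for that setting is not a special case of ours.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 explains the ideas, Section 5 gives the algorithm, and Section 6 analyzes it. The appendices contain the remaining proofs and several examples.

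## 2 Related Work

**Deployment Efficiency and Other Notions of Adaptivity.** Agarwal et al. (2020) explore low-rank MDPs layer by layer under a reachability condition. Hu et al. (2026) obtain sublinear regret over $T$ episodes with $O(H\log\log T)$ policy updates in tabular and linear MDPs with a model class. Existing results for general classes pay a dimension factor. Zhao et al. (2023) use $\tilde O(dH)$ policy switches for eluder dimension $d$. Xiong et al. (2023) give dimension-dependent switching bounds under eluder conditions that include some partially observable models.

**Reward-free Exploration.** The problem is due to Jin et al. (2020a). It has been solved under structural conditions such as linearity (Wagenmaker et al., 2022) and coverability (Amortila et al., 2024, building on Xie et al., 2023). Our hypothesis is instead the existence of a learner.

**Active Learning and Abstention.** Requiring learnability on every subset of a domain is familiar from active classification, where the star number governs label complexity (Hanneke & Yang, 2015). Lemmas 8 and 9(a) are sequential, stochastic relatives of star number arguments. Goldwasser et al. (2020) showed that abstention permits reliable prediction under arbitrary covariate shift. Goel et al. (2026) choose stopping rules for imitation learning by a minimax game over a version space, and our `Truncate` routine has the same form. Their rules protect one test distribution, from which samples are given. Ours must protect all policies at once.

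**Technical Comparison with Existing Algorithms.** Like Kearns & Singh (2002), we grow a region on which the model is trusted. From Anonymous (n.d.) we take the principle that truncation, combined with multiplicative accuracy, keeps errors from compounding. That paper advances one layer per deployment and measures coverage by information matrices. A general class has no such matrices, so we measure progress by capped likelihood ratios.

## 3 Preliminaries

**Episodic Environments.** Let $\mathcal O$ and $\mathcal A$ be finite sets of observations and actions, with $A=|\mathcal A|$. Our theorems do not depend on $|\mathcal O|$. A *history* is a string in $\mathcal Z=\bigcup_{h=0}^{H-1}\mathcal O^h$. An *environment* $M$ assigns a distribution $M(\cdot\mid z,a)$ on $\mathcal O$ to each history and action. An episode starts from the empty history $z_0$. For $h=0,\dots,H-1$, the learner picks $a_h$, sees $o_{h+1}\sim M(\cdot\mid z_h,a_h)$, and sets $z_{h+1}=z_ho_{h+1}$. The true environment $M^*$ belongs to a known class $\mathcal M$.

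The class *records actions* if $\mathcal O=\mathcal A\times\mathcal X$ and the first coordinate of $o_{h+1}$ is always $a_h$. Every controlled process, Markov or not, can be written this way. An MDP can also be written with $o_h=s_h$.

A policy is any randomized rule based on past actions and observations. Mixtures of policies are policies. We write $P_M^\pi$ for the law of the trajectory, $\mathbb E_M^\pi$ for its expectation, and $P_M^\pi(z)$ for the probability of visiting $z$. A policy $\sigma$ is *plain* if $a_h$ is drawn from a distribution $\sigma(\cdot\mid z_h)$. In that case, let $M(\cdot\mid z,\sigma)=\sum_a\sigma(a\mid z)M(\cdot\mid z,a)$. For fixed $M$, the visiting probabilities of any $\pi$ are reproduced by the plain policy $\sigma(a\mid z)=P_M^\pi(a_h=a\mid z_h=z)$.

**Large Action Sets.** The following condition lets us replace $A$ by a smaller number when possible.

**Assumption 2** (Probes). *Each history $z$ has known actions $b_1,\dots,b_d$ such that, for all $M,M'\in\mathcal M$ and all $a$,*

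1. $M(o\mid z,a)\le\sum_iM(o\mid z,b_i)$ *for every* $o$;
2. $\mathrm{TV}(M(\cdot\mid z,a),M'(\cdot\mid z,a))\le\sum_i\mathrm{TV}(M(\cdot\mid z,b_i),M'(\cdot\mid z,b_i))$.

This always holds with $d=A$. In a linear MDP it holds with $d$ equal to the feature dimension. Indeed, any finite subset of $\mathbb R^d$ contains a *barycentric spanner*: at most $d$ elements that express every other element with coefficients in $[-1,1]$ (Awerbuch & Kleinberg, 2008). Let $u_{\rm pr}$ be the plain policy that plays a uniformly random probe.

**Truncations.** A *truncation* is a prefix-closed set $T\subseteq\mathcal Z$, possibly empty. Its boundary $\partial T$ consists of the histories outside $T$ whose proper prefixes all lie in $T$. Thus $P_M^\pi(\partial T)$ is the probability of leaving $T$.

Fix any $M^\circ\in\mathcal M$. Let $M_T$ agree with $M$ on $T$ and with $M^\circ$ elsewhere, and let $\mathcal M_T=\{M_T:M\in\mathcal M\}$. Since $M^\circ$ is known, interacting with $M_T$ amounts to interacting with $M$ and being stopped upon leaving $T$. Note that $(M_T)_{T'}=M_{T\cap T'}$.

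**Deployment-efficient Reward-free Exploration.** Let $D(M,M')=\max_\pi\mathrm{TV}(P_M^\pi,P_{M'}^\pi)$. An algorithm *learns* a class to accuracy $\epsilon$ if it returns an environment within distance $\epsilon$ of the true one in $D$. Planning in that environment is then $2\epsilon$-optimal for every reward, where a reward is any function from trajectories to $[0,1]$.

**Definition 3.** *A deployment of size $N$ runs $N$ episodes whose policies are all chosen before any of them is run. The size is fixed in advance and is the same for all $K$ deployments.*

Running the uniform mixture of these policies $O(N\log(NK/\delta))$ times executes each of them, except with probability $\delta/K$. So this agrees with the definition of Huang et al. (2022) up to a logarithmic factor in $N$.

**Definition 4.** *Let $\bar n(\epsilon)$ be the least $n$ such that, for every truncation $T$, some fully adaptive algorithm learns $\mathcal M_T$ to accuracy $\epsilon$ from $n$ episodes. Let $n(\epsilon)$ be the least $n$ such that, for every $T$ and every reward, some fully adaptive algorithm finds an $\epsilon$-optimal policy in $\mathcal M_T$ from $n$ episodes. Success is required with probability at least $3/4$ on each member of $\mathcal M_T$.*

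Clearly $n(2\epsilon)\le\bar n(\epsilon)$.

**Notations.** Define
$$\Delta_{M,M'}(z)=\max_a\mathrm{TV}(M(\cdot\mid z,a),M'(\cdot\mid z,a)),\qquad D_T(M,M')=D(M_T,M'_T),$$
$$E_T(M,M')=\max_\pi\ \mathbb E_M^\pi\sum_{h=0}^{H-1}\mathbb I[z_h\in T]\,\Delta_{M,M'}(z_h).$$
The Hellinger distance is given by $\mathrm{Hel}^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. It satisfies $\mathrm{TV}^2\le\mathrm{Hel}^2\le2\,\mathrm{TV}$.

## 4 Technical Overview

**From a Learner to a Trusted Region.** Take a distribution over plausible models, and keep the histories at which they nearly agree with our estimate on average. A typical model might still differ from the estimate at a few retained histories that only its own special policy reaches. If this happened often, a reward could be placed at those histories, and the truncated problem would be a search for a needle in a haystack. Truncation has removed every place where a clue could be hidden, so no adaptive learner could succeed. Learnability therefore rules this out. The minimax theorem then gives a region on which the estimate is accurate for *all* policies, and which the deployed policy rarely leaves.

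**Progress in Likelihood Ratio.** After $k$ deployments, we want no policy to leave the trusted region often, once its probability of each history is capped at $B^k$ times that of a base policy. The next deployment maximizes the capped exit probability. By first-order optimality, every policy gives little mass to the exits at which the maximizer falls short of the cap. The other exits are sampled well enough to raise the cap by a factor $B$. When the cap reaches $d^{H-1}$ it constrains nothing.

**Keeping Errors Additive.** The design is computed in an estimated model, so its coverage might be illusory. We mix in probes at every step. This makes the visiting probabilities of the deployed policy multiplicatively accurate along most trusted paths of *any* policy. The error from earlier rounds then enters the recursion with coefficient one.

**Estimating without a Covering Number.** Each round must estimate the trajectory law of one policy. Maximum likelihood does this for finite classes. For arbitrary classes, we simulate the adaptive learner on truncations so narrow that adaptivity is useless, and generalize by a leave-one-out argument.

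## 5 Algorithms

The parameters $\lambda,\alpha,\beta,J$ are set in Appendix A. The algorithm takes a plain base policy $u$ and a cap $C\ge1$. The default is $u=u_{\rm pr}$ and $C=d^{H-1}$.

**Main algorithm: `Explore` (Algorithm 1).** The learner keeps a trusted truncation $T_k$ and an environment $\bar M$. Once a history is trusted, its kernel in $\bar M$ never changes.

> **Algorithm 1** `Explore`$(u,C,K)$
>
> 1. Set $B=C^{1/K}$, $T_0=\emptyset$ and $\bar M=M^\circ$.
> 2. For $k=1,\dots,K$:
>    - $\sigma_k\leftarrow$ `Policy-Design`$(\bar M,T_{k-1},B^{k-1})$.
>    - $\hat M_k\leftarrow$ `Estimate`$(\sigma_k,\beta,\delta/(2K))$.
>    - $S_k\leftarrow$ `Truncate`$(\hat M_k,\sigma_k)$.
>    - Replace $\bar M$ by $\hat M_k$ at all histories outside $T_{k-1}$, and set $T_k=T_{k-1}\cup S_k$.
> 3. Return $\bar M$.

**`Policy-Design` (Algorithm 2).** The objective involves only kernels at trusted histories. By Section 3, it has a plain maximizer.

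> **Algorithm 2** `Policy-Design`$(\bar M,T,c)$
>
> 1. Find a plain $\rho$ that maximizes $\sum_{z\in\partial T}\min\{P_{\bar M}^\rho(z),\,cP_{\bar M}^u(z)\}$ over all policies.
> 2. Set $\rho=u$ outside $T$.
> 3. Return the plain policy $\sigma(\cdot\mid z)=(1-\frac1{2H})\rho(\cdot\mid z)+\frac1{2H}u_{\rm pr}(\cdot\mid z)$.

**`Estimate`.** This is the only routine that interacts with the environment. Given $(\sigma,\beta,\delta')$, it uses one deployment and returns $\hat M\in\mathcal M$ such that $\mathrm{Hel}^2(P_{\hat M}^\sigma,P_{M^*}^\sigma)\le\beta$ with probability at least $1-\delta'$. Lemma 9 constructs it.

**`Truncate` (Algorithm 3).** This routine decides where the new estimate can be trusted.

> **Algorithm 3** `Truncate`$(\hat M,\sigma)$
>
> 1. Let $V=\{M\in\mathcal M:\mathrm{Hel}^2(P_M^\sigma,P_{\hat M}^\sigma)\le\beta\}$.
> 2. For each finitely supported distribution $\nu$ on $V$, let $T_\nu$ be the largest truncation on which $\mathbb E_{M\sim\nu}\Delta_{M,\hat M}(z)\le\alpha$.
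> 3. Choose a distribution $Q$ on these truncations that maximizes $\min_{M\in V}\Pr_{T\sim Q}[E_T(M,\hat M)\le\lambda]$.
> 4. Return the intersection of $J$ independent draws from $Q$.

## 6 Analysis

Call $\pi$ *$C$-covered by $u$* if, along every trajectory, the product of its action probabilities is at most $C$ times that of $u$.

**Theorem 5.** *Let $\epsilon,\delta\in(0,1/2)$. Each guarantee below holds with probability at least $1-\delta$, for $\mathcal M$ and equally for any $\mathcal M_T$.*

*(a) Let $\mathcal M$ be any class that records actions, and suppose $\bar n(x)\le n_0x^{-c}$ for all $x\in(0,1)$. Then Algorithm 1 learns the class to accuracy $\epsilon$ in $H$ deployments of size $\mathrm{poly}(n_0,A,H,1/\epsilon,\log(1/\delta))$. The polynomial depends only on $c$.*

*(b) Let $\mathcal M$ be finite and satisfy Assumption 2. For every $K\ge1$, Algorithm 1 learns the class to accuracy $\epsilon$ in $K$ deployments of size at most*
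$$d^{(H-1)/K}\cdot\Big(1+n\big(\tfrac{\epsilon}{96dH^3K^2}\big)\Big)^2\cdot\log(2|\mathcal M|)\cdot\mathrm{poly}\big(d,H,K,\tfrac1\epsilon,\log\tfrac1\delta\big).$$

*(c) In (b), a general choice of $(u,C)$ replaces the first factor by $C^{1/K}$. The output then satisfies $\mathrm{TV}(P_{\bar M}^\pi,P_{M^*}^\pi)\le\epsilon$ for every $\pi$ that is $C$-covered by $u$.*

Parts (a) and (b) give the implications $1\Rightarrow2$ and $3\Rightarrow2$ in Theorem 1. The implications $2\Rightarrow1\Rightarrow3$ are immediate. The next proposition, proved in Appendix C.3, shows that the exponent in (b) is sharp and that truncations are needed in the hypothesis.

**Proposition 6.** *Consider learning to accuracy $\epsilon<1/2$ with probability $3/4$, using $K$ deployments of size $N$.*

*(a) For $d\ge2$, some class with $d$ actions, $|\mathcal M|=d^H$ and $\bar n(\cdot)\le dH$ requires $N\ge d^{\lfloor(H-1)/K\rfloor}/(4K)$.*

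*(b) For $2\le L\le2^{H-1}$, some class with two actions and $\log_2|\mathcal M|\le LH$ can be learned exactly from $L$ adaptive episodes, but requires $N\ge2^H/(8L^2)$ whenever $K<L$.*

The proof of Theorem 5 passes through the following property.

**Definition 7.** *The class is $(\alpha,\lambda)$-stable if the following holds for every $\hat M\in\mathcal M$, every finitely supported distribution $\nu$ on $\mathcal M$, and every truncation $T$:*
$$\mathbb E_{M\sim\nu}\Delta_{M,\hat M}(z)\le\alpha\ \text{ for all }z\in T\quad\Longrightarrow\quad\Pr_{M\sim\nu}[E_T(M,\hat M)>\lambda]\le\tfrac12.$$

**Lemma 8.** *For $\lambda\in(0,1)$, every class is $(\alpha,\lambda)$-stable with*
$$\alpha=\frac{\lambda}{400H^4\big(n(\lambda/(8H))+8H/\lambda\big)}.$$

**Lemma 9.** *`Estimate`$(\sigma,\beta,\delta')$ can be implemented by one deployment of size*

*(a) $\mathrm{poly}(n_0,A,H,1/\beta)\log(2/\delta')$, under the hypotheses of Theorem 5(a);*

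*(b) $\lceil2\beta^{-1}\log(|\mathcal M|/\delta')\rceil$, if $\mathcal M$ is finite.*

**Lemma 10.** *Suppose $\mathcal M$ satisfies Assumption 2 and is $(\alpha,\lambda)$-stable. With probability at least $1-\delta$, the output of Algorithm 1 satisfies $\mathrm{TV}(P_{\bar M}^\pi,P_{M^*}^\pi)\le\epsilon$ for every $\pi$ such that*
$$P_{\bar M}^\pi(z)\le CP_{\bar M}^u(z)\quad\text{for all }z\in\mathcal Z.\tag{1}$$

*Proof of Theorem 5.* At each history, $\bar M$ agrees with a member of $\mathcal M$ on all actions. So $\bar M$ satisfies the first part of Assumption 2, which gives $\bar M(o\mid z,a)\le d\,\bar M(o\mid z,u_{\rm pr})$. With the default $(u,C)$, every policy therefore satisfies (1). For general $(u,C)$, every $C$-covered policy satisfies (1), by summing over trajectories. Accuracy now follows from Lemmas 8 and 10.

By Appendix A, $1/\beta$ is at most $B\,(1+n(\lambda/(8H)))^2$ times a polynomial in $d,H,K,1/\epsilon,\log(1/\delta)$. Lemma 9(b) gives the sizes in (b) and (c). For (a), take $d=A$ and $K=H$, so that $B\le A$, and use $n(x)\le\bar n(x/2)$ and Lemma 9(a).

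Finally, $\mathcal M_T$ inherits all the hypotheses, because its truncations are truncations of $\mathcal M$. □

Lemmas 8 and 9 are proved in Appendix C. The rest of this section proves Lemma 10, under its hypotheses and using the elementary facts in Appendix B.

**Trusted Regions.** Let $\eta=72Jd^2H^2\beta/\alpha^2$.

**Lemma 11.** *With probability at least $1-\delta$, every round $k$ satisfies*

*(i) $E_{S_k}(M^*,\hat M_k)\le\lambda$;*

*(ii) $P_{M^*}^{\sigma_k}(\partial S_k)\le\eta$.*

*Proof.* Condition on the earlier rounds and drop the index $k$. Except with probability $\delta/(2K)$, `Estimate` succeeds. Then $M^*\in V$, and $\mathrm{Hel}^2(P_M^\sigma,P_{M^*}^\sigma)\le4\beta$ for all $M\in V$.

*Condition (i).* Consider the game in which one player picks a truncation of the form $T_\nu$, the other picks $M\in V$, and the payoff is $\mathbb I[E_T(M,\hat M)\le\lambda]$. There are finitely many truncations, hence finitely many distinct payoff columns. By stability, the reply $T_\nu$ earns at least $1/2$ against $\nu$. By the minimax theorem, $Q$ earns at least $1/2$ against each $M\in V$, including $M^*$. So one of the $J$ draws satisfies $E_T(M^*,\hat M)\le\lambda$, except with probability $2^{-J}\le\delta/(2K)$. Passing to the intersection can only decrease $E_T$.

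*Condition (ii).* The policy $\sigma$ gives each probe weight at least $1/(2Hd)$. Assumption 2 and Cauchy–Schwarz give
$$\Delta_{M,M^*}(z)^2\le2Hd^2\,\mathbb E_{a\sim\sigma(\cdot\mid z)}\mathrm{Hel}^2\big(M(\cdot\mid z,a),M^*(\cdot\mid z,a)\big).$$
By Lemma 13, $\mathbb E_{M^*}^\sigma\Delta_{M,M^*}(z_h)^2$ is at most $32Hd^2\beta$ for $M\in V$, and at most $8Hd^2\beta$ for $M=\hat M$. The triangle inequality in $L^2$ gives $\mathbb E_{M^*}^\sigma\Delta_{M,\hat M}(z_h)^2\le72Hd^2\beta$ for all $M\in V$.

A trajectory leaves $T_\nu$ only if $\mathbb E_\nu\Delta_{M,\hat M}(z_h)>\alpha$ for some $h$. By Markov's and Jensen's inequalities, this has probability at most $72H^2d^2\beta/\alpha^2$. Summing over the $J$ draws proves (ii), and a union bound over rounds finishes the proof. □

Assume this event from now on. Let $\bar M$ denote the final output, and write $\bar P^\pi=P_{\bar M}^\pi$. If $z$ first becomes trusted in round $k$, then $z\in S_k$ and $\bar M$ agrees with $\hat M_k$ at $z$. Hence (i) and Lemma 14 give
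$$D_{T_K}(M^*,\bar M)\le E_{T_K}(M^*,\bar M)\le K\lambda,\qquad E_{T_K}(\bar M,M^*)\le2HK\lambda.\tag{2}$$

**Raising the Cap.** Define
$$F_k(\pi)=\sum_{z\in\partial T_k}\min\{\bar P^\pi(z),B^k\bar P^u(z)\},\qquad f_k=\max_\pi F_k(\pi).$$
The kernels on $T_{k-1}$ are frozen before round $k$. So the policy $\rho$ computed in that round maximizes $F_{k-1}$.

**Lemma 12.** *Let $\zeta=2B\eta+4dH^2K\lambda$. Then $f_1\le\zeta$, and $f_k\le f_{k-1}+\zeta$ for $k\ge2$.*

*Proof.* Let $\rho,\sigma$ be the policies of round $k$, and fix any $\pi$. Put
$$U=\{y\in\partial T_{k-1}:\bar P^\rho(y)<B^{k-1}\bar P^u(y)\}.$$
Each $z\in\partial T_k$ has exactly one prefix in $\partial T_{k-1}$, possibly $z$ itself. We split $F_k(\pi)$ according to whether this prefix lies in $U$.

*Exits below the cap.* Consider the mixture that runs $\pi$ with probability $t$ and $\rho$ otherwise. For small $t>0$ it stays below the cap on $U$. On the rest of $\partial T_{k-1}$ it reaches at least $1-t$ times the cap. Therefore
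$$f_{k-1}\ge F_{k-1}\big((1-t)\rho+t\pi\big)\ge(1-t)f_{k-1}+t\bar P^\pi(U).$$
So the terms of $F_k(\pi)$ with a prefix in $U$ sum to at most $\bar P^\pi(U)\le f_{k-1}$. For $k=1$ there are no such terms, since $\partial T_0=\{z_0\}$ and $U=\emptyset$.

*The remaining exits.* The policy $\rho$ follows $u$ after leaving $T_{k-1}$. So every other $z\in\partial T_k$ satisfies $\bar P^\rho(z)\ge B^{k-1}\bar P^u(z)$. Also $\bar P^\sigma(z)\ge(1-\frac1{2H})^H\bar P^\rho(z)\ge\bar P^\rho(z)/2$. The remaining terms thus sum to at most
$$\sum_{z\in\partial T_k}\min\{\bar P^\pi(z),2B\bar P^\sigma(z)\}.\tag{3}$$

*Transfer to the true environment.* The probes ensure that
$$\bar M(o\mid y,a)\le2Hd\,\bar M(o\mid y,\sigma)\quad\text{for all }y,a,o.\tag{4}$$
Hence, whenever $\bar P^\pi(z)>0$, we can define
$$w(z)=\frac{P_{M^*}^\sigma(z)}{\bar P^\sigma(z)}=\prod_{h<|z|}w_h,\qquad w_h=\frac{M^*(o_{h+1}\mid z_h,\sigma)}{\bar M(o_{h+1}\mid z_h,\sigma)}.$$
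We have
$$\min\{\bar P^\pi(z),2B\bar P^\sigma(z)\}\le2BP_{M^*}^\sigma(z)+\bar P^\pi(z)(1-w(z))_+.$$
This is clear if $w(z)\ge1$. Otherwise the right side is a convex combination of the two entries of the minimum.

Since $S_k\subseteq T_k$, Lemma 11(ii) shows that the first terms sum to at most $2B\eta$. For the second terms, use $(1-w(z))_+\le\sum_{h<|z|}(1-w_h)_+$. By (4), the mean of $(1-w_h)_+$ under $\bar P^\pi$, given the trajectory through $a_h$, is at most
$$2Hd\sum_o\big(\bar M(o\mid z_h,\sigma)-M^*(o\mid z_h,\sigma)\big)_+\le2Hd\,\Delta_{\bar M,M^*}(z_h).$$
All proper prefixes of $z\in\partial T_k$ lie in $T_K$. By (2), the second terms sum to at most $2Hd\,E_{T_K}(\bar M,M^*)\le4dH^2K\lambda$. So (3) is at most $\zeta$. □

*Proof of Lemma 10.* Since $B^K=C$, a policy satisfying (1) has $\bar P^\pi(\partial T_K)=F_K(\pi)\le K\zeta$. Split any event according to whether the trajectory leaves $T_K$. This gives
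$$\mathrm{TV}(\bar P^\pi,P_{M^*}^\pi)\le D_{T_K}(\bar M,M^*)+\bar P^\pi(\partial T_K)\le K\lambda+2KB\eta+4dH^2K^2\lambda.$$
The middle term equals $\epsilon/2$, and the other two sum to at most $5\epsilon/12$. □

## 7 Conclusion

If a class with polynomially many actions cannot be learned in $H$ deployments of polynomial size, then one of its truncations cannot be learned from polynomially many episodes at all. Any model-learning guarantee that survives early stopping therefore carries a deployment guarantee with it. Two questions remain open: whether the reduction can be made computationally efficient given natural oracles, and whether it can preserve sample complexity up to factors that do not depend on $\epsilon$.

## A Parameter Settings

Set
$$\lambda=\frac{\epsilon}{12dH^2K^2},\qquad J=\Big\lceil\log_2\frac{2K}\delta\Big\rceil,\qquad\beta=\frac{\epsilon\alpha^2}{288\,KBJd^2H^2}.$$
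Here $\alpha>0$ is any value for which the class is $(\alpha,\lambda)$-stable. Theorem 5 uses the value from Lemma 8.

## B Technical Lemmas

**Lemma 13.** *For two laws $P,Q$ of a pair $(X,Y)$,*
$$\mathbb E_P\mathrm{TV}(P_{Y|X},Q_{Y|X})\le2\,\mathrm{TV}(P,Q),\qquad\mathbb E_P\mathrm{Hel}^2(P_{Y|X},Q_{Y|X})\le4\,\mathrm{Hel}^2(P,Q).$$

*Proof.* Let $R=P_XQ_{Y|X}$. The left sides equal $\mathrm{TV}(P,R)$ and $\mathrm{Hel}^2(P,R)$. In either metric, the distance from $R$ to $Q$ equals that from $P_X$ to $Q_X$, which is at most that from $P$ to $Q$. Apply the triangle inequality. □

**Lemma 14.** *Let $M,M'$ be any environments. For any adaptive algorithm, the total variation between its transcripts in $M_T$ and $M'_T$ is at most the expected sum, in $M_T$, of $\mathbb I[z\in T]\Delta_{M,M'}(z)$ over all histories visited. Moreover, $D_T\le E_T\le2HD_T$, and both quantities are nondecreasing in $T$.*

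*Proof.* Couple the two runs step by step. While they agree, they separate at $z$ with probability at most $\mathbb I[z\in T]\Delta_{M,M'}(z)$. This proves the first claim and $D_T\le E_T$.

Given $\pi$ and $h$, follow $\pi$ for $h$ steps and then play an action attaining $\Delta_{M,M'}(z_h)$. Lemma 13 bounds the $h$-th term of $E_T$ by $2D_T$.

Monotonicity is clear for $E_T$. The distance $D_T$ is the largest total variation between trajectories stopped upon leaving $T$, and stopping earlier cannot increase it. □

**Lemma 15** (Median trick). *Suppose an estimator is within $r$ of a target in a pseudometric with probability at least $2/3$. From $O(\log(2/\delta'))$ independent copies, one can select a copy within $3r$ with probability at least $1-\delta'$.*

*Proof.* By Hoeffding's inequality, more than half of the copies are within $r$ with the stated probability. Select any copy that is within $2r$ of more than half of the copies. □

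## C Missing Proofs

### C.1 Proof of Lemma 8

Put $\gamma=\lambda/H$, $n=n(\gamma/8)$ and $q=\lceil4Hn+32H/\gamma\rceil$. The stated $\alpha$ satisfies $2H^2q\alpha\le\gamma/48$. Suppose that $(\hat M,\nu,T)$ violates stability. Let
$$e_h(M)=\max_\pi\mathbb E_M^\pi\big[\mathbb I[z_h\in T]\Delta_{M,\hat M}(z_h)\big].$$
Since $E_T\le\sum_he_h$, some layer $h$ has $\Pr_\nu[e_h>\gamma]>1/(2H)$. Let $\nu'$ be $\nu$ conditioned on this event. Then $\mathbb E_{\nu'}\Delta_{M,\hat M}(z)\le2H\alpha$ on $T$.

**Sampling the alternatives.** Draw $M_1,\dots,M_q$ independently from $\nu'$. Let $\pi_i$, chosen as a function of $M_i$, attain $e_h(M_i)$. Write
$$\Delta_i=\Delta_{M_i,\hat M},\qquad R_i=\sum_{j\ne i}\Delta_j,\qquad X_i=\mathbb E_{M_i}^{\pi_i}\sum_{t\le h}\mathbb I[z_t\in T]R_i(z_t).$$
By independence, $\mathbb EX_i\le2H^2q\alpha\le\gamma/48$. Call $i$ *good* if $X_i\le\gamma/6$. By Markov's inequality, we can fix a sample with at least $7q/8$ good indices.

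**The task.** Let $T'$ be the largest truncation inside $T$ on which $|z|\le h$ and $\sum_j\Delta_j(z)\le2$. For $z\in T'$ of length $h$, let $j(z)$ maximize $\Delta_j(z)$, and put
$$G(z,a)=\{o:M_{j(z)}(o\mid z,a)>\hat M(o\mid z,a)\}.$$
Define the reward
$$r=\frac12+\frac12\,\mathbb I[z_h\in T']\Big(\mathbb I[o_{h+1}\in G(z_h,a_h)]-\hat M\big(G(z_h,a_h)\mid z_h,a_h\big)\Big)\in[0,1].$$
Every policy has value exactly $1/2$ in $\hat M_{T'}$. Let $v_i(\pi)$ denote the value of $\pi$ in $(M_i)_{T'}$.

**Good alternatives have a profitable policy.** Let $i$ be good. Follow $\pi_i$, and at step $h$ play an action attaining $\Delta_i(z_h)$. If $j(z_h)=i$, the parenthesis in $r$ has conditional mean $\Delta_i(z_h)$. Otherwise $\Delta_i(z_h)\le R_i(z_h)$, and the mean is at least $-\Delta_i(z_h)$. In both cases it is at least $\Delta_i(z_h)-2R_i(z_h)$.

If $z_h\in T\setminus T'$, then some prefix $y$ has $R_i(y)>1$. This has probability at most $X_i$ under $P_{M_i}^{\pi_i}$. Hence
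$$\max_\pi v_i(\pi)\ge\tfrac12+\tfrac12(\gamma-3X_i)\ge\tfrac12+\tfrac\gamma4.$$
In $(M_i)_{T'}$, the learner for $(T',r)$ must therefore return a policy with $v_i\ge\frac12+\frac\gamma8$ with probability at least $3/4$.

**No learner can find it.** On $T'$ we have $\sum_i\Delta_i\le2$. We apply Lemma 14 twice, taking expectations in $\hat M_{T'}$.

- For any fixed policy, $\sum_i|v_i(\pi)-\frac12|\le2H$. So at most $16H/\gamma$ indices have $v_i(\pi)\ge\frac12+\frac\gamma8$.
- The total variations between the learner's transcripts in $\hat M_{T'}$ and in $(M_i)_{T'}$ sum over $i$ to at most $2Hn$.

Summing the success probabilities over the good indices gives
$$\frac34\cdot\frac{7q}8\le\frac{16H}\gamma+2Hn\le\frac q2,$$
a contradiction. □

### C.2 Proof of Lemma 9

**Part (b).** Run $\sigma$ for $N$ episodes and return a maximum likelihood model. Apply Markov's inequality to the square root of the likelihood ratio. A model with $\mathrm{Hel}^2>\beta$ is at least as likely as $M^*$ with probability at most $(1-\beta/2)^N$. A union bound finishes the proof.

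**Part (a).** For a deterministic plain policy $\pi$, let $T(\pi)$ consist of the histories whose recorded actions all agree with $\pi$. Set
$$\xi=\frac\beta{162},\qquad n_1=\max\{1,\bar n(\xi/2)\},\qquad q=\Big\lceil\frac{4Hn_1}\xi\Big\rceil,\qquad\theta=\frac1{48qHn_1}.$$

*Step 1: $T(\pi)$ can be learned nonadaptively.* To collect a *sample*, pick $(h,a)$ uniformly, follow $\pi$ for $h$ steps, play $a$, and keep the trajectory through $o_{h+1}$.

An episode in $M^*_{T(\pi)}$ has an informative initial segment. It ends with the observation after the first deviation from $\pi$, or with $o_H$. The rest can be generated from $M^\circ$.

Fix the coins of the adaptive learner, so that each of its episodes uses a deterministic policy. Each possible informative segment of that policy appears as a sample with exactly $1/(HA)$ times its probability under the policy. So we can simulate an episode by reading fresh samples until one is such a segment. This takes $HA$ samples in expectation.

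By Markov's inequality, $12HA\,\bar n(\theta)$ samples suffice to simulate the learner with accuracy $\theta$, except with probability $1/12$. The simulation thus succeeds with probability at least $2/3$. By Lemma 15, $O(HA\,\bar n(\theta)\log(q/\xi))$ samples give an estimate within $3\theta$ of $M^*_{T(\pi)}$, except with probability $\xi/q$.

*Step 2: the estimator.* Draw a deterministic policy $\pi$ by choosing $\pi(z)\sim\sigma(\cdot\mid z)$ independently for each $z$. Then $P_M^\sigma=\mathbb E_\pi P_M^\pi$ for every $M$.

Take $q$ independent draws $\pi_1,\dots,\pi_q$, and write $T^j=T(\pi_j)$. Run Step 1 on all of them in one deployment. Return any $\hat M\in\mathcal M$ such that $\hat M_{T^j}$ is within $3\theta$ of the $j$-th estimate for every $j$, or $M^\circ$ if there is none. Except with probability $\xi$,
$$D_{T^j}(\hat M,M^*)\le6\theta\quad\text{for all }j\le q.\tag{5}$$

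*Step 3: leave one out.* For the analysis, add an independent draw $\pi_{q+1}$. Call $i\le q+1$ *exposed* if some $M_i\in\mathcal M$ satisfies
$$D_{T^i}(M_i,M^*)>\xi,\qquad D_{T^j}(M_i,M^*)\le6\theta\quad\text{for all }j\ne i.$$
Let $I$ be the set of exposed indices. We claim that $|I|\le4Hn_1$.

Let $T=\bigcup_jT^j$ and $\Delta_i=\Delta_{M_i,M^*}$. On any trajectory, the visited histories in $T$ all lie in a single $T^j$, namely any one that contains the last of them. Hence
$$\sum_{i\in I}\sum_h\mathbb I[z_h\in T]\Delta_i(z_h)\le H+\sum_{i\in I}\sum_{j\ne i}\sum_h\mathbb I[z_h\in T^j]\Delta_i(z_h).$$
By Lemma 14, the expectation under $M^*$ and any policy is at most $H+12|I|qH\theta$.

Now consider the learner for $\mathcal M_T$ with accuracy $\xi/2$. Since $D_T(M_i,M^*)>\xi$, its transcripts in $(M_i)_T$ and $M^*_T$ have total variation at least $1/2$ for each $i\in I$. Lemma 14 gives
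$$|I|/2\le n_1(H+12|I|qH\theta)=Hn_1+|I|/4,$$
which proves the claim.

By exchangeability, $q+1$ is exposed with probability at most $4Hn_1/(q+1)\le\xi$. If it is not exposed and (5) holds, then $D_{T^{q+1}}(\hat M,M^*)\le\xi$. The policy $\pi_{q+1}$ never leaves $T^{q+1}$, so convexity of total variation yields
$$\mathbb E\,\mathrm{Hel}^2(P_{\hat M}^\sigma,P_{M^*}^\sigma)\le2\,\mathbb E\,D_{T^{q+1}}(\hat M,M^*)\le6\xi.$$
Thus $\mathrm{Hel}\le\sqrt\beta/3$ with probability at least $2/3$. Run independent copies in the same deployment and apply Lemma 15. The total size is $O\big(qHA\,\bar n(\theta)\log(q/\xi)\log(2/\delta')\big)$, which has the stated form. □

### C.3 Proof of Proposition 6

In both parts the model is uniformly random in its class, so we may fix the learner's coins.

**Part (a).** This is a combination lock, as in the lower bound of Huang et al. (2022). Let $\mathcal O=\{0,1\}$ and $w\in\{1,\dots,d\}^H$. The observation $o_{h+1}$ is $1$ exactly when $z_h$ consists of ones and $a_h=w_{h+1}$. Any truncation is learned exactly from $dH$ episodes, one symbol at a time. Distinct locks are at distance $1$.

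Let $\ell=\lfloor(H-1)/K\rfloor$, which we may assume positive. Consider a modified run in which deployment $k$ returns $o_h=0$ for all $h\ge k\ell$. Its policies in deployment $k$ depend only on the first $(k-1)\ell$ symbols of $w$. So each matches the first $k\ell$ symbols with probability at most $d^{-\ell}$. The real and modified runs therefore differ with probability at most $KNd^{-\ell}$.

The modified output does not depend on $w_H$, so it is accurate with probability at most $1/2$. Hence $3/4\le1/2+KNd^{-\ell}$.

**Part (b).** A model is a sequence of distinct words $p_0=0^H,p_1,\dots,p_L$ in $\{0,1\}^H$. Observations record the actions. If the full action word is $p_{j-1}$ with $1\le j\le L$, the last observation also displays $p_j$. Following the chain identifies the model in $L$ episodes.

In the modified run, deployment $k$ displays a pointer only on the words $p_0,\dots,p_{k-1}$. The words played in that deployment depend only on $p_0,\dots,p_{k-1}$. So each equals a later word of the chain with probability at most $L/(2^H-L)\le2L/2^H$. The two runs differ with probability at most $2NL^2/2^H$.

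The modified output does not depend on $p_L$, and models with different $p_L$ and the same earlier words are at distance $1$. So it is accurate with probability at most $1/(2^H-L)\le1/2$. Hence $3/4\le1/2+2NL^2/2^H$. □

Treating the whole word as one action gives a class with horizon one, all of whose truncations are learnable, that still needs $L$ deployments. So the dependence on $A$ or $d$ in Theorem 5 cannot be removed either.

## D Examples

Stability can often be checked directly, which avoids the losses in Lemma 8. It passes to truncations, so Lemma 10 then applies to every truncation of the class.

For a parametric class, apply Lemma 9(b) with targets $\beta/4$ and $\delta'/2$ to a net of radius $\min\{\beta/8,\delta'/(2N)\}$ in $D$. Replacing $M^*$ by its nearest net point changes the law of the data by at most $\delta'/2$. So the log-size of the net replaces $\log|\mathcal M|$.

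Fix $\hat M,\nu,T$ satisfying the premise of Definition 7, and write $\Delta=\Delta_{M,\hat M}$. By Markov's inequality, a bound $\mathbb E_\nu E_T(M,\hat M)\le\kappa\alpha$ gives $(\lambda/(2\kappa),\lambda)$-stability.

**Linear and Linear Mixture MDPs.** In a linear MDP, take a barycentric spanner of the features available at layer $h$ of $T$. This gives histories $y_1,\dots,y_d\in T$, independent of $M$, with $\Delta(z)\le\sum_i\Delta(y_i)$ throughout that layer. So $\kappa=dH$. For linear mixture MDPs, use the vectors $\sum_{o\in G}\phi(o\mid z,a)$ with $G\subseteq\mathcal O$.

**Coverable MDPs.** Suppose each model has distributions $\mu_h$ with $P^\pi(s_h=s)\le C_0\mu_h(s)$ for all $\pi$. Using those of $\hat M$ and summing over the states that occur in $T$ gives $\mathbb E_\nu E_T(\hat M,M)\le C_0H\alpha$. By Lemma 14, $\kappa=2C_0H^2$.

**Revealing POMDPs.** Suppose there are $S$ latent states, with transition matrices $P_t(a)$ and emission matrices $O_t$ on $\mathcal X$. Assume that each $O_t$ has a left inverse $O_t^+$ of $\ell_1$ operator norm at most $R$, so that $R\ge1$. Actions are recorded. We use the observable operators of Jin et al. (2020b) and Liu et al. (2022):
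$$G_t(x,a')=O_{t+2}P_{t+1}(a')\,\mathrm{diag}\big(O_{t+1}(x\mid\cdot)\big)\,O_{t+1}^+.$$
Let $\psi(y,a)$ be the law of the next emission, and use hats for $\hat M$. For $|y|=t$ and $y'=y\,(a,x)$,
$$G_t(x,a')\psi(y,a)=\psi(x\mid y,a)\,\psi(y',a').$$
Subtracting this identity for the two models gives
$$\|(G_t-\hat G_t)(x,a')\hat\psi(y,a)\|_1\le3R\,\Delta(y)+2\Delta(y').$$
For each $(t,x)$, take a barycentric spanner of $\{\hat\psi(y,a):|y|=t,\ y\,(a,x)\in T\}$. It has at most $S$ elements. So whenever $y'\in T$, the left side is at most a quantity $W_{t,x}(M)$ with $\mathbb E_\nu W_{t,x}\le5SR\alpha$.

Fix a deterministic plain $\pi$ that plays an action attaining $\Delta$ at layer $h$. Let $v(z)=P_M^\pi(z)\psi(z,\pi(z))$. On histories consistent with $\pi$, this is a product of operators applied to $\psi(z_0,\pi(z_0))$. In any product of consecutive operators, the inner factors $O^+O$ cancel. So summing over the emissions inflates $\ell_1$ norms by at most $R$. Telescoping gives, for nonempty $T$,
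$$\sum_{z\in T,\,|z|=h}P_M^\pi(z)\Delta(z)\le\sum_{z\in T,\,|z|=h}\|v(z)-\hat v(z)\|_1\le2R\,\Delta(z_0)+R\sum_{t<h}\sum_xW_{t,x}.$$
The right side does not depend on $\pi$, and deterministic plain policies maximize the left side. Hence $\kappa=5H^2S|\mathcal X|R^2$.

**A Class with Exponential Eluder Dimension.** Let $\ell(z)$ be a known load function on histories. A known system, which otherwise never fails, emits a failure signal exactly when $\ell(z)$ exceeds an unknown threshold. The eluder dimension of the failure indicators grows linearly with the number of load values, which can be exponential in $H$.

Here $\Delta$ takes values in $\{0,1\}$. A model differs from $\hat M$ somewhere on $T$ only if it differs at one of two histories of $T$: those whose loads are nearest to the threshold of $\hat M$ on either side. This has $\nu$-probability at most $2\alpha$. So the class is $(1/4,\lambda)$-stable for every $\lambda>0$.
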